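\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,titlesec}
\titlelabel{\thetitle.\quad}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf The Exact Order of the Smoothing Bias in Concordance-Assisted Learning with Lipschitz Index Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed concordance-assisted learning (SMCAL) estimates the coefficients of a linear treatment rule after replacing the indicator in a pairwise criterion by a sigmoid of steepness $\alpha$. The existing bound on the resulting approximation error is $\alpha^{-1}$. We determine the exact worst-case order. We assume a bounded monotone link and bounded covariates. On a ball of fixed radius around the true coefficients, we assume Lipschitz index densities and two-sided quadratic growth of the concordance loss. For large $\alpha$, the order is then $\sqrt d\,\alpha^{-2}\log(e\alpha/d)$ in dimensions $2\le d\le\alpha$, and $\alpha^{-3/2}$ in every dimension $d\ge\alpha$. The lower bound comes from an explicit family of models. It extends to all symmetric smoothing kernels of Schwartz class: higher-order kernels remove the logarithm and nothing else. When $d\ge n$ and the weighted outcomes are bounded, we also find the exact worst-case error of the sparse SMCAL estimator on that ball, as a function of both tuning parameters. This determines how much smoothing is compatible with the minimax rate.
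\end{abstract}

\section{Introduction}

Let $(Y_i,X_i,A_i)$, $i=1,\dots,n$, be independent records of an outcome, a vector of $d$ covariates and a binary treatment. The best treatment for a patient is given by the sign of the \emph{contrast function} $D(X)=E[Y|X,A=1]-E[Y|X,A=0]$. If $D(X)=Q(X^T\beta^*)$ for an unknown nondecreasing link $Q$, then the best rule thresholds the index $X^T\beta^*$.

Concordance-assisted learning \citep{CAL} estimates $\beta^*$ by maximizing a sample version of
\[
C(\beta)=E\big[\{D(X)-D(X')\}\,\ind(X^T\beta>X'^T\beta)\big],
\]
where $X'$ is an independent copy of $X$. It belongs to the family of rank estimators introduced by \citet{Han87} and \citet{CS98}. Under suitable regularity conditions, such estimators converge at rate $\sqrt{d/n}$ \citep{FHLZ}; see \citet{MaCai} for recent non-asymptotic bounds for maximum rank correlation. Their criteria are discontinuous, however, so in high dimensions one optimizes a surrogate. \citet{SCAL} used the hinge loss. The other common choice is a smooth function $F(\alpha x)$ in place of $\ind(x>0)$, an idea used by \citet{Horowitz} for the maximum score estimator.

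Smoothing moves the population maximizer from $\beta^*$ to some $\beta_\alpha$. A smaller $\alpha$ gives a smoother objective, so one wants to know how small $\alpha$ can be before the \emph{approximation error} $\|\beta_\alpha-\beta^*\|_2$ matters. In a fixed smooth model, the usual kernel expansion gives the order $\alpha^{-2}$, and higher-order kernels give more. Much less is known when the dimension grows and only weak smoothness is assumed. For smoothed rank correlation, \citet{HJJW} obtained the bound $\alpha^{-1/2}$. \citet{Fan23} proposed smoothed concordance-assisted learning (SMCAL) and, assuming Lipschitz densities for the indices $X^T\beta$ near $\beta^*$, obtained $\alpha^{-1}$. This led to the estimation rate $(s^2\log d/n)^{1/4}$ at sparsity $s$. No matching lower bound was given there.

In this paper we determine how far these two results of \citet{Fan23} can be improved. We work with that paper's assumptions for continuous covariates, with all constants held fixed, including the radius of the parameter ball (Assumptions \ref{asm:1} and \ref{asm:2}). There are three findings.

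First, for the sigmoid and large $\alpha$, the worst-case approximation error has the order
\begin{equation}\label{eq:intro}
\sup\|\beta_\alpha-\beta^*\|_2\asymp
\begin{cases}
\sqrt d\,\alpha^{-2}\log(e\alpha/d), & 2\le d\le\alpha,\\
\alpha^{-3/2}, & d\ge\alpha.
\end{cases}
\end{equation}
Thus the dimension-free exponent improves from $1$ to $3/2$ and no further. Even when $d=2$, the classical order $\alpha^{-2}$ is missed by a logarithm.

Second, changing the smoothing function hardly helps. Among symmetric kernels $F'$ of Schwartz class, \eqref{eq:intro} holds whenever the second moment is nonzero. When the second moment vanishes, \eqref{eq:intro} holds with the logarithm deleted, however high the order of the kernel.

Third, for $d\ge n$ and in the parameter range of Theorem \ref{thm:overall}, the worst-case error of SMCAL with $L_1$ penalty level $\lambda$ has the order
\[
\sqrt{s\log(ed/s)/n}+b(\alpha,s)+\lambda\sqrt s,
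\]
where $b(\alpha,s)$ is the right side of \eqref{eq:intro} with $s$ in place of $d$. The first and last terms are familiar from sparse linear regression \citep{RWY}. The middle term gives a necessary and sufficient condition on $\alpha$ for minimax optimality.

The earlier approximation bounds control the size of the difference between the smoothed and unsmoothed criteria. We control its increments instead, one frequency band at a time, by adapting the classical inequalities of Marchaud and Bernstein \citep{DL}. The lower bound uses the function $x\log(1/|x|)$, the standard example of a non-Lipschitz function in the class of \citet{Zygmund}.

Section \ref{sec:meth} defines the estimator and the least favorable models. Section \ref{sec:rates} states the rates, and Section \ref{sec:conc} discusses their scope. All proofs are in the supplementary material.

\section{Methods}\label{sec:meth}

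\subsection{The Model Set-up}

We normalize $\beta_1^*=1$. The propensity score $\pi(X)=P(A=1|X)$ is known, and $v_0$ is a fixed function. The weighted outcome
\[
w=\frac{\{Y-v_0(X)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}}
\]
satisfies $E[w|X]=D(X)=Q(X^T\beta^*)$. We abbreviate $D(X)$ and $D(X')$ to $D$ and $D'$.

Call $F$ a \emph{smoothing function} if $F(x)+F(-x)=1$, $F(\infty)=1$, and $F'$ is a Schwartz function. The sigmoid $1/(1+e^{-x})$ and the normal distribution function qualify. We allow $F'$ to change sign, so higher-order kernels are included. Put $m_F=\int x^2F'(x)\,dx$ and
\begin{align*}
C_\alpha(\beta)&=E\big[(D-D')F(\alpha(X-X')^T\beta)\big],\\
\hat C_\alpha(\beta)&=\frac1{n(n-1)}\sum_{i\ne j}(w_i-w_j)F(\alpha(X_i-X_j)^T\beta).
\end{align*}
For a constant $r\in(0,1]$, let
\[
\cB=\{\beta:\beta_1=1,\ \|\beta-\beta^*\|_2\le r\},\qquad \cH=\{\beta\in\cB:\|\beta\|_0\le s\}.
\]
We write $\beta_\alpha$ for any maximizer of $C_\alpha$ on $\cB$. The SMCAL estimator of \citet{Fan23} is
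\begin{equation}\label{eq:smcal}
\hat\beta\in\mathop{\arg\max}_{\beta\in\cH}\big\{\hat C_\alpha(\beta)-\lambda\|\beta\|_1\big\},
\end{equation}
with $F$ the sigmoid. Let $\Err$ be the largest value of $\|\hat\beta-\beta^*\|_2$ among the maximizers in \eqref{eq:smcal}. Increments $h=\beta-\beta^*$ have first coordinate zero, and we identify them with vectors in $\R^{d-1}$.

\subsection{The Least Favorable Models}\label{sec:models}

Fix a smooth even probability density $\phi$ supported in $[-1,1]$, with $\phi\le1$ everywhere and $\phi\ge1/2$ on $[-1/2,1/2]$. Define the odd function
\[
\omega(x)=\phi(x)\,x\log(1/|x|),\qquad\text{so that }|\omega|\le\phi.
\]
Take an integer $1\le k\le d-1$ and numbers $0<\ell\le1/k$ and $0<\eta\le1$. Let the real pair $(T,J)$ have the law
\begin{equation}\label{eq:design}
\Big(1-\frac{\ell^2}2\Big)\phi(t)\,dt\,\delta_0(dj)
+\frac\ell4\big\{\phi(t/\ell)+\sign(j)\,\omega(t/\ell)\big\}\ind(|j|\le1)\,dt\,dj,
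\end{equation}
where $\delta_0$ is the point mass at zero. Let $Z$ be uniform on $[-1,1]^{d-1}$ and independent of $(T,J)$. Let $\mathbf 1_k\in\R^{d-1}$ consist of $k$ ones followed by zeros. The model $P_{k,\ell,\eta}$ has
\[
X=(T,\ Z+J\mathbf 1_k),\qquad\beta^*=(1,0,\dots,0),\qquad Q(t)=\tanh(t/\eta).
\]
In all our examples $\pi=1/2$, $v_0=0$, $Y\in\{-1,1\}$ and $E[Y|X,A]=(A-1/2)Q(X^T\beta^*)$. In particular $|w|=2$.

The second term in \eqref{eq:design} is a small group of patients whose index lies within $\ell$ of the treatment threshold. In this group, $k$ irrelevant covariates move together. The group has density of order $\ell$ and displacement of order $\sqrt k$ in the direction of $\mathbf 1_k$, so it adds only about $k\ell\le1$ to the curvature of $C$. We will see that it gives $C_\alpha$ a gradient of order at least $\sqrt k\,\alpha^{-2}$ at $\beta^*$, for a suitable $\ell\gtrsim1/\alpha$. The two constraints on $\ell$ allow $k$ to be as large as $\alpha$, which explains the exponent $3/2$.

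\section{Convergence Rates of the Estimated Coefficients}\label{sec:rates}

Fix a constant $M\ge M_0$, where $M_0\ge1$ is an absolute constant large enough for our examples. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the constants $c$, $\alpha_0$ and $n_0$, depend only on $M$, $r$ and $F$. For $\alpha\ge1$ and $1\le k\le\infty$, define
\begin{equation}\label{eq:b}
b(\alpha,k)=\frac{\sqrt{k\wedge\alpha}}{\alpha^2}\Big\{1+\ind(m_F\ne0)\log\frac\alpha{k\wedge\alpha}\Big\}.
\end{equation}
Note that $b(\alpha,k)\lesssim b(\alpha,\infty)=\alpha^{-3/2}$. Changing $k$ by a bounded factor changes $b(\alpha,k)$ by a bounded factor.

\subsection{Approximation Error}\label{sec:approx}

\begin{assumption}\label{asm:1}$ $

(A1) $Q$ is nondecreasing and $|Q|\le M$.

(A2) For every $\beta\in\cB$, the index $X^T\beta$ has an $M$-Lipschitz density $f_\beta$.

(A3) For every $\beta\in\cB$, $\ M^{-1}\|\beta-\beta^*\|_2^2\le C(\beta^*)-C(\beta)\le M\|\beta-\beta^*\|_2^2$.
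\end{assumption}

\begin{assumption}\label{asm:2}$ $

(A4) $|w|\le M$.

(A5) $\|X\|_\infty\le M$.
\end{assumption}

\begin{remark}
The numbering follows \citet{Fan23}. There, (A3) bounds the eigenvalues of $-\nabla^2C(\beta^*)$ on both sides, and the constant $r$ is then chosen so that a two-sided quadratic bound holds on $\cB$. We state that bound directly, and keep $r$ fixed as $\alpha$ and $d$ vary. Remark \ref{rmk:radius} shows that this matters.
\end{remark}

\begin{remark}
Call a model \emph{regular} if it satisfies (A1)--(A5), $Q$ is smooth and strictly increasing, $X$ has a Lebesgue density, each $f_\beta$ is continuously differentiable, and $C$ is twice continuously differentiable. The eigenvalues of $-\nabla^2C(\beta^*)$ then lie in $[2/M,2M]$. Our lower bounds in Theorems \ref{thm:approx} and \ref{thm:overall} use only regular models, so they meet the differentiability requirements of \citet{Fan23}. That paper also assumes, as (A6), that $\beta_\alpha$ is sparse. Our bound on the estimation error does not need (A6), and the matching examples satisfy it.
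\end{remark}

For $\beta\in\cB$, let $g_\beta(v)=E[D\{f_\beta(X^T\beta-v)-f_\beta(X^T\beta+v)\}]$. For every bounded measurable $\psi$,
\begin{equation}\label{eq:g}
E\big[(D-D')\psi((X-X')^T\beta)\big]=\int\psi(v)g_\beta(v)\,dv.
\end{equation}
The argument of \citet{Fan23} rests on the bound $|g_\beta(v)|\lesssim|v|$. Monotonicity and (A3) give one more order.

\begin{lemma}\label{lem:pair}
Under (A1)--(A3), for each $\beta\in\cB$ there is a number $0\le a_\beta\lesssim1$ such that
\[
|g_\beta(v)-a_\beta v|\lesssim v^2+\|\beta-\beta^*\|_2\,|v|\qquad\text{for all }v\in\R.
\]
\end{lemma}

Let $R_\alpha=C-C_\alpha$. The next lemma is the main step of the upper bound.

\begin{lemma}\label{lem:incr}
Under (A1)--(A3), for $\alpha\ge1$ and $\beta^*+h\in\cB$,
\[
|R_\alpha(\beta^*+h)-R_\alpha(\beta^*)|\lesssim\alpha^{-3/2}\|h\|_2.
\]
If also (A5) holds and $\|h\|_0\le k$, then $\alpha^{-3/2}$ may be replaced by $b(\alpha,k)$.
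\end{lemma}

Two further lemmas describe the models of Section \ref{sec:models}.

\begin{lemma}\label{lem:regular}
Every model $P_{k,\ell,\eta}$ is regular. For $\alpha\ge1$, put $\rho=1/(\alpha\sqrt k)$. On the set $\|\beta-\beta^*\|_2\le\rho$, the derivatives of $C_\alpha$ satisfy $\|\nabla^2C_\alpha\|\lesssim1$ and $\|\nabla^3C_\alpha\|\lesssim1/\rho$ in operator norm. If $F$ is the sigmoid, then $\lambda_{\min}(-\nabla^2C_\alpha(\beta^*))\gtrsim1$.
\end{lemma}

\begin{lemma}\label{lem:grad}
Let $\alpha\ge\alpha_0$, let $1\le k\le(d-1)\wedge\alpha$ be an integer, and put $u=\mathbf 1_k/\sqrt k$. There are $\ell$ and $\eta$ such that, under $P_{k,\ell,\eta}$,
\[
|u^T\nabla C_\alpha(\beta^*)|\gtrsim b(\alpha,k).
\]
\end{lemma}

\begin{theorem}[Exact Approximation Error Rate]\label{thm:approx}
Let $F$ be any smoothing function.
\begin{enumerate}
\item[(a)] Under (A1)--(A3), for $\alpha\ge1$ and in every dimension, each maximizer satisfies
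\[
\|\beta_\alpha-\beta^*\|_2\lesssim\alpha^{-3/2}.
\]
If also (A5) holds and $\|\beta_\alpha-\beta^*\|_0\le k$, then $\|\beta_\alpha-\beta^*\|_2\lesssim b(\alpha,k)$. One may always take $k=d$.
\item[(b)] For every $\alpha\ge\alpha_0$ and $d\ge2$, there is a regular model in which each maximizer satisfies $\|\beta_\alpha-\beta^*\|_2\gtrsim b(\alpha,d)$.
\item[(c)] Let $F$ be the sigmoid, $\alpha\ge\alpha_0$ and $2\le s\le d$. There is a regular model with $\|\beta^*\|_0=1$ in which $\beta_\alpha$ is unique, $\|\beta_\alpha\|_0\le s$, and $\|\beta_\alpha-\beta^*\|_2\gtrsim b(\alpha,s)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:radius}
The bound $\alpha^{-1}$ of \citet{Fan23} does not depend on $r$, and it is the best bound with that property. For the sigmoid and each large integer $\alpha$, there is a model satisfying (A1)--(A5) with $r=1/(2\alpha)$ in which $\|\beta_\alpha-\beta^*\|_2>1/(4\alpha)$. The example is given in the supplementary material.
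\end{remark}

\subsection{Stochastic Error and Overall Error}\label{sec:stoch}

In this subsection $F$ is the sigmoid, and
\begin{equation}\label{eq:regime}
n_0\le n\le d,\qquad2\le s\le d,\qquad\delta:=\sqrt{s\log(ed/s)/n}\le1.
\end{equation}
The stochastic bounds of \citet{Fan23} grow linearly in $\alpha$. To carry Theorem \ref{thm:approx} over to the estimator, we need a bound that is free of $\alpha$. Define
\[
\mathbb Z(\beta)=(\hat C_\alpha-C_\alpha)(\beta)-(\hat C_\alpha-C_\alpha)(\beta^*).
\]

\begin{lemma}\label{lem:stoch}
Assume \eqref{eq:regime}, (A2), (A4), (A5) and $\|\beta^*\|_0\le s$. For all $\alpha\ge1$ and $t>0$,
\[
E\sup_{\beta\in\cH,\ \|\beta-\beta^*\|_2\le t}|\mathbb Z(\beta)|\lesssim t\delta+\delta^2.
\]
\end{lemma}

\begin{theorem}[Exact Overall Error Rate]\label{thm:overall}
Assume \eqref{eq:regime}, $\alpha\ge\alpha_0$ and $0\le\lambda\le s^{-1/2}$. Put
\[
\Lambda=\delta+b(\alpha,s)+\lambda\sqrt s.
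\]
\begin{enumerate}
\item[(a)] Under (A1)--(A5) and $\|\beta^*\|_0\le s$, we have $P(\Err>x\Lambda)\lesssim1/x$ for all $x>0$.
\item[(b)] There is a regular model with $\|\beta^*\|_0\le s$ and $\|\beta_\alpha\|_0\le s$ in which $P(\Err\ge c\Lambda)\ge1/2$.
\item[(c)] For every estimator $\tilde\beta$, there is a regular model with $\|\beta^*\|_0\le s$ in which $P(\|\tilde\beta-\beta^*\|_2\ge c\delta)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Consider sequences of parameters in the range of Theorem \ref{thm:overall}, and put $\bar n=n/\log(ed/s)$.
\begin{enumerate}
\item[(a)] SMCAL attains the minimax rate $\delta$ if and only if $\lambda\lesssim\bar n^{-1/2}$ and $\alpha\gtrsim\alpha_*$, where
\[
\alpha_*=\begin{cases}
\bar n^{1/4}\{\log(e\bar n^{1/4}/s)\}^{1/2}, & s\le\bar n^{1/4},\\
(\bar n/s)^{1/3}, & s\ge\bar n^{1/4}.
\end{cases}
\]
\item[(b)] Suppose $s^2\log d/n\to0$. Take the tuning of \citet{Fan23}, namely $\alpha\asymp\{n/(s^2\log d)\}^{1/4}$ and $\lambda\asymp\alpha\sqrt{\log d/n}$. Then the worst-case error has the order
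\[
(\log d/n)^{1/4}+(s^2\log d/n)^{3/8}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
In the setting of part (b), the rate $(s^2\log d/n)^{1/4}$ is therefore sharp exactly when $s$ stays bounded. In that case the loss comes from the penalty, since the smoothing bias is within a logarithmic factor of $\delta$. For $s\gg\bar n^{1/6}$, the smoothing bias dominates.
\end{remark}

\section{Conclusions}\label{sec:conc}

Under (A1)--(A5) on a ball of fixed radius, the worst-case smoothing bias of concordance-assisted learning grows with the dimension until $d$ is of order $\alpha$, and then stays at $\alpha^{-3/2}$. No symmetric Schwartz kernel lowers this plateau.

These are worst-case statements. The least favorable model depends on $\alpha$ and has a steep link, which (A1) permits, and a fixed smooth model can have a smaller bias. Like the theory of \citet{Fan23}, our results concern global maximizers in a neighborhood of $\beta^*$. They do not address the convergence of coordinate descent, or purely discrete covariates, for which (A2) fails.

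\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

Primes on random variables denote an independent copy. Write $G(h)=C(\beta^*)-C(\beta^*+h)$. Since $D>D'$ implies $X^T\beta^*>X'^T\beta^*$, we have $C(\beta^*)=E(D-D')_+$. Exchanging the two copies then gives
\begin{equation}\label{eq:G}
G(h)=2E\big[(D-D')_+\ind(S<S')\big],\qquad S=X^T(\beta^*+h),
\end{equation}
whenever $S$ has no atoms. An $M$-Lipschitz density is bounded by $\sqrt M$.

For $Z$ uniform on the cube, put $N_h=h^T(Z-Z')$. This variable is symmetric, with $EN_h^2=\frac23\|h\|_2^2$ and $EN_h^4\le3(EN_h^2)^2$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
P(N_h\le-\|h\|_2/2)\ge1/16.
\end{equation}

\subsection{Proofs of Section \ref{sec:approx}}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Write $\beta=\beta^*+h$, $S=X^T\beta$ and $f=f_\beta$. Let $\tilde Q$ be the quantile function of $D$ composed with the distribution function of $S$. Then $\tilde Q$ is nondecreasing and bounded by $M$, and $\tilde D=\tilde Q(S)$ has the same law as $D$. Consequently
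\[
p_y:=P(D>y\ge\tilde D)=P(\tilde D>y\ge D)\qquad\text{for every }y.
\]
If $D>y\ge\tilde D$ and $\tilde D'>y\ge D'$, then $D>y\ge D'$ and $S<S'$. By \eqref{eq:G},
\[
G(h)=2\int P(D>y\ge D',\ S<S')\,dy\ge2\int p_y^2\,dy.
\]
The Cauchy--Schwarz inequality and (A3) now give
\[
E|D-\tilde D|=2\int_{-M}^Mp_y\,dy\le2\sqrt{MG(h)}\lesssim\|h\|_2.
\]

Define $\tilde g$ like $g_\beta$, with $\tilde D$ in place of $D$. By (A2),
\[
|g_\beta(v)-\tilde g(v)|\le2M|v|\,E|D-\tilde D|\lesssim\|h\|_2|v|.
\]
For $v>0$, a change of variable and Fubini's theorem give
\[
\tilde g(v)=\int\{\tilde Q(t+v)-\tilde Q(t)\}f(t)f(t+v)\,dt=\int\!\!\int_{y-v}^yf(t)f(t+v)\,dt\,d\tilde Q(y).
\]
In the inner integral, $|f(t)f(t+v)-f(y)^2|\le M^{3/2}v$. Hence $|\tilde g(v)-a_\beta v|\lesssim v^2$ with $a_\beta=\int f^2\,d\tilde Q\in[0,2M^2]$. Since $\tilde g$ is odd, the same holds for $v<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:incr}]
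We treat both claims together, with $k=\infty$ in the first. Fix $h\ne0$ and put
\[
u=h/\|h\|_2,\qquad V=(X-X')^T\beta^*,\qquad W=(X-X')^Tu.
\]
By \eqref{eq:G} and (A3), for $0<t\le r$,
\begin{equation}\label{eq:tail}
E\big[|D-D'|\,\ind(|V|<t|W|)\big]=G(tu)+G(-tu)\lesssim t^2.
\end{equation}
The left side is at most $2M$, so it is $\lesssim t^2$ for all $t>0$.

We use the Fourier transform $\hat\psi(\xi)=\int e^{-i\xi x}\psi(x)\,dx$. Fix an even real Schwartz function $\chi$ such that $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$.

Let $0<\ell\le1$, and let $\psi$ be a Schwartz function with $\hat\psi$ supported in $[-2,2]$. Suppose that $\int x\psi(x)\,dx=0$ or that $\ell=1$. Define
\[
H(\tau)=\ell^{-2}E\big[(D-D')\psi((V+\tau W)/\ell)\big],\qquad\tau\in\R.
\]
In Steps 1 and 2 we prove
\begin{equation}\label{eq:band}
|H(\tau)-H(0)|\lesssim\tau\min(\ell^{-1/2},\sqrt k),\qquad0<\tau\le r,
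\end{equation}
with a constant that also depends on finitely many Schwartz seminorms of $\psi$. Both steps start from
\begin{equation}\label{eq:size}
|H(\tau)|\lesssim\ell+|\tau|,\qquad|\tau|\le r.
\end{equation}
This follows from \eqref{eq:g} and Lemma \ref{lem:pair}: the linear term $a_\beta v$ either integrates to zero, or contributes $O(1)$ with $\ell=1$.

\emph{Step 1: the bound $\ell^{-1/2}$.} The combination
\[
\psi(x+4y)-6\psi(x+2y)+8\psi(x+y)-3\psi(x)
\]
is bounded, and its coefficients annihilate polynomials of degree two. If $|x|>8|y|$, Taylor's theorem bounds it by a multiple of $|y|^3\sup_{|z|\ge|x|/2}|\psi'''(z)|$. Its absolute value is therefore $\lesssim\min(1,|y/x|^3)$. Take $x=V/\ell$ and $y=\tau W/\ell$. By \eqref{eq:tail},
\begin{align*}
&|H(4\tau)-6H(2\tau)+8H(\tau)-3H(0)|\\
&\qquad\lesssim\ell^{-2}\int_0^13z^2\,E\big[|D-D'|\,\ind(|V|<\tau|W|/z)\big]\,dz\lesssim\tau^2/\ell^2.
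\end{align*}
Put $q(\tau)=\{H(\tau)-H(0)\}/\tau$ and $q_1(\tau)=2q(\tau)-q(2\tau)$. The last display says that
\begin{equation}\label{eq:tele}
|q_1(\tau)-q_1(2\tau)|\lesssim\tau/\ell^2.
\end{equation}
Let $\tau_0=r\ell^{3/2}/4$. By \eqref{eq:size}, $|q|\lesssim\ell^{-1/2}$ on $[\tau_0,r]$, and so $|q_1|\lesssim\ell^{-1/2}$ on $[\tau_0,2\tau_0]$. For $\tau<\tau_0$, choose $m$ with $2^m\tau\in[\tau_0,2\tau_0)$. Summing \eqref{eq:tele} over $\tau,2\tau,\dots,2^{m-1}\tau$ gives
\[
|q_1(\tau)|\lesssim\ell^{-1/2}+\tau_0/\ell^2\lesssim\ell^{-1/2}.
\]
Finally, $q(\tau)=2^{-m}q(2^m\tau)+\sum_{i<m}2^{-i-1}q_1(2^i\tau)$, so $|q(\tau)|\lesssim\ell^{-1/2}$.

\emph{Step 2: the bound $\sqrt k$.} Under (A5) and $\|u\|_0\le k$, we have $|W|\le2M\sqrt k$. By Fourier inversion, $H$ is then a superposition of exponentials $e^{i\xi\tau}$ with $|\xi|\le\Omega:=4M\sqrt k/\ell$. Hence
\[
H'(\tau)=\Omega\int\chi'(x)H(\tau-x/\Omega)\,dx.
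\]
Let $0\le\tau\le r\ell/2$. Use \eqref{eq:size} for $|x|\le r\Omega/2$. For larger $|x|$, use $|H|\lesssim\ell^{-2}$ and the decay of $\chi'$. This gives
\[
|H'(\tau)|\lesssim\Omega(\ell+\Omega^{-1})+\Omega\,\ell^{-2}\Omega^{-3}\lesssim\sqrt k.
\]
For $r\ell/2\le\tau\le r$, \eqref{eq:size} already gives $|q(\tau)|\lesssim1$. This proves \eqref{eq:band}.

\emph{Step 3: summing over frequency bands.} Let $\kappa=\ind_{(0,\infty)}-F$, and let $K$ be the Fourier transform of $F'$. The function $v\mapsto\kappa(\alpha v)$ is integrable, with transform $\{1-K(\xi/\alpha)\}/(i\xi)$. Put $p=2$ if $m_F\ne0$, and $p=4$ otherwise. Since $K$ is even with $K(0)=1$ and $K''(0)=-m_F$, the function $\{1-K(\xi)\}/\xi^p$ is smooth.

Let $\sigma_0=\hat\chi$, and $\sigma_j(\xi)=\hat\chi(\xi)-\hat\chi(2\xi)$ for $j\ge1$. Define $\psi_j$ by
\[
\gamma_j\hat\psi_j(\xi)=\sigma_j(\xi)\,\frac{1-K(2^j\xi/\alpha)}{i\xi},\qquad\gamma_j=\min\{1,(2^j/\alpha)^p\}.
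\]
Each derivative of $\hat\psi_j$ is bounded uniformly in $j$ and $\alpha$. For $2^j\le\alpha$, this follows from the smoothness just noted. For $2^j>\alpha$, we have $j\ge1$, so $\sigma_j$ vanishes on $[-1/2,1/2]$, and we use that $K$ is Schwartz. Thus the $\psi_j$ have uniformly bounded Schwartz seminorms, and $\int x\psi_j=0$ for $j\ge1$.

The sum $\sum_{j\le m}\gamma_j\psi_j(2^jv)$ is the convolution of $\kappa(\alpha\,\cdot)$ with $2^m\chi(2^m\cdot)$, so it converges to $\kappa(\alpha v)$ in $L^1$. Let $H_j$ be the function $H$ for $\psi=\psi_j$ and $\ell=2^{-j}$. Since $g_\beta$ is bounded, \eqref{eq:g} gives
\[
R_\alpha(\beta^*+\tau u)=\sum_{j\ge0}\gamma_j4^{-j}H_j(\tau),\qquad|\tau|\le r.
\]
By \eqref{eq:band},
\[
|R_\alpha(\beta^*+h)-R_\alpha(\beta^*)|\lesssim\|h\|_2\sum_{j\ge0}\gamma_j4^{-j}\min(2^{j/2},\sqrt k).
\]
Put $k'=k\wedge\alpha$. The terms with $2^j>\alpha$ sum to $O(\sqrt{k'}\alpha^{-2})$, and so do those with $2^j\le k'$. Each remaining term is at most $\sqrt{k'}\alpha^{-2}(2^j/\alpha)^{p-2}$. These sum to $O(\sqrt{k'}\alpha^{-2}\log(e\alpha/k'))$ if $p=2$, and to $O(\sqrt{k'}\alpha^{-2})$ if $p=4$. The total is $O(b(\alpha,k))$.
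\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Conditions (A1), (A4) and (A5) are immediate, and $X$ has a Lebesgue density. All constants in the verification of (A2) and (A3) below are absolute.

\emph{Condition (A2).} We first check Zygmund's condition
\begin{equation}\label{eq:zyg}
|\omega(x+y)+\omega(x-y)-2\omega(x)|\lesssim|y|,\qquad x,y\in\R.
\end{equation}
Let $\omega_0(x)=x\log(1/|x|)$. For $y>0$, its second difference equals
\[
y\{\omega_0(z+1)+\omega_0(z-1)-2\omega_0(z)\},\qquad z=x/y.
\]
The expression in braces is bounded, because it is continuous in $z$ and $|\omega_0''(z)|=1/|z|$. Also, $\omega-\phi(0)\omega_0$ is Lipschitz on $[-3,3]$. This proves \eqref{eq:zyg} for $|y|\le1$ and $|x|\le2$. For $|y|\le1$ and $|x|>2$ the left side vanishes, and for $|y|>1$ it is bounded.

The index is $X^T(\beta^*+h)=T+\vartheta J+h^TZ$, where $\vartheta=h^T\mathbf 1_k$. With $x=t/\ell$ and $y=\vartheta/\ell$, the density of $T+\vartheta J$ at $t$ is
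\[
\Big(1-\frac{\ell^2}2\Big)\phi(t)+\frac\ell4\int_{-1}^1\phi(x-yj)\,dj+\frac\ell4\int_0^1\{\omega(x-yj)-\omega(x+yj)\}\,dj.
\]
The first two terms have bounded continuous derivatives in $t$. The third vanishes if $y=0$. Otherwise its derivative in $t$ is
\[
-\{\omega(x+y)+\omega(x-y)-2\omega(x)\}/(4y),
\]
which is continuous, and bounded by \eqref{eq:zyg}. Adding the independent variable $h^TZ$ preserves both properties.

\emph{Condition (A3).} Write $X_{-1}=Z+J\mathbf 1_k$. Define a positive measure on $(0,\infty)\times\R^{d-1}$ by
\[
\nu(\cdot)=E\big[(D-D')_+\,\ind\{(T-T',X_{-1}-X'_{-1})\in\cdot\}\big].
\]
By \eqref{eq:design}, the law of $(T,X_{-1})$ is at most $dt\otimes\mu$, where
\[
\mu=\mathrm{Law}(Z)+\ell\,\mathrm{Law}(Z+J_0\mathbf 1_k)
\]
and $J_0$ is an independent uniform variable on $[-1,1]$. Let $\bar\mu$ be the image of $\mu\otimes\mu$ under $(z,z')\mapsto z-z'$. For unit vectors $u$ and $2\le p\le4$,
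\begin{equation}\label{eq:mom}
\int|u^Tz|^p\,\bar\mu(dz)\lesssim1+\ell k^{p/2}\lesssim k^{(p-2)/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:sand}
v\,\ind(v\le1/4)\,dv\otimes\mathrm{Law}(Z-Z')\ \lesssim\ \nu\ \le\ 2v\,dv\otimes\bar\mu.
\end{equation}
The upper bound follows from $\int\{Q(t+v)-Q(t)\}\,dt=2v$. For the lower bound, keep only pairs with $J=J'=0$, an event of probability at least $1/4$. For $v\le1/4$,
\[
\int\{Q(t+v)-Q(t)\}\phi(t)\phi(t+v)\,dt\ge\int_{-1/4}^{1/4}\int_{y-v}^y\frac14\,dt\,dQ(y)\ge\frac v2\tanh\frac14.
\]
This proves \eqref{eq:sand}. By \eqref{eq:G}, $G(h)=2\nu\{(v,z):v<-h^Tz\}$. Now \eqref{eq:PZ}, \eqref{eq:mom} and \eqref{eq:sand} give $G(h)\asymp\|h\|_2^2$ for $\|h\|_2\le1$.

\emph{Differentiability of $C$.} Given $\sign(J)=i\in\{-1,0,1\}$, the variables $T$ and $X_{-1}$ are independent, and $T$ has an absolutely continuous density $p_i$ with compact support. The functions
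\[
n_{ii'}(v)=\int\{Q(t+v)-Q(t)\}p_i(t+v)p_{i'}(t)\,dt
\]
are therefore continuously differentiable. Now $C(\beta^*+h)$ is a finite mixture of conditional expectations of $\int_{-h^T(X_{-1}-X'_{-1})}^\infty n_{ii'}(v)\,dv$. Since $X$ is bounded, $C$ is twice continuously differentiable. Thus the model is regular.

\emph{Derivatives of $C_\alpha$.} We have
\[
C_\alpha(\beta^*+h)=\int\{2F(\alpha(v+h^Tz))-1\}\,\nu(dv,dz).
\]
Also, $\int_0^\infty|F^{(p)}(\alpha(v+y))|\,v\,dv\lesssim\alpha^{-2}(1+\alpha|y|)$. For $p\in\{2,3\}$, the bounds \eqref{eq:mom} and \eqref{eq:sand} and H\"older's inequality give
\[
\|\nabla^pC_\alpha(\beta^*+h)\|\lesssim\alpha^{p-2}\big\{k^{(p-2)/2}+\alpha\|h\|_2k^{(p-1)/2}\big\}.
\]
This is $\lesssim\rho^{2-p}$ when $\|h\|_2\le\rho$. For the sigmoid, $F''<0$ on $(0,\infty)$. So for unit $u$, \eqref{eq:sand} gives
\[
-u^T\nabla^2C_\alpha(\beta^*)u=2\alpha^2\int(u^Tz)^2|F''(\alpha v)|\,d\nu\gtrsim\int_0^{\alpha/4}x|F''(x)|\,dx\gtrsim1.\qedhere
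\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
The density $f$ of $T$ is even and $M$-Lipschitz, with $f(0)\ge1/4$. The function
\[
q(t)=\alpha E\big[\{Q(t)-Q(T')\}F'(\alpha(t-T'))\big]
\]
is odd, and bounded uniformly in $\eta$. Exchanging the two copies gives
\[
u^T\nabla C_\alpha(\beta^*)=2E[(u^TZ+\sqrt kJ)\,q(T)]=2\sqrt k\,E[Jq(T)].
\]
By \eqref{eq:design}, $E[Jq(T)]=\frac\ell4\int\omega(t/\ell)q(t)\,dt$. With $L=\alpha\ell$, we obtain
\begin{equation}\label{eq:grad}
u^T\nabla C_\alpha(\beta^*)=\frac{\sqrt k}{\alpha^2}\int_0^Lx\,\phi(x/L)\log(L/x)\,q(x/\alpha)\,dx.
\end{equation}
As $\eta\to0$, $Q$ tends to the sign function. So for $x>0$,
\[
q(x/\alpha)\to2\int_0^\infty F'(x+y)f(y/\alpha)\,dy=2f(0)\{1-F(x)\}+O\big(\alpha^{-1}(1+x)^{-3}\big).
\]
By dominated convergence, the integral in \eqref{eq:grad} tends to
\begin{equation}\label{eq:limit}
2f(0)I(L)+O\big(\alpha^{-1}\log(e+L)\big),\qquad I(L)=\int_0^Lx\,\phi(x/L)\log(L/x)\{1-F(x)\}\,dx.
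\end{equation}

Since $F(0)=1/2$, there is $L_0\in(0,1]$ with $I(L_0)>0$. As $L\to\infty$, dominated convergence gives
\[
I(L)/\log L\to\phi(0)\int_0^\infty x\{1-F(x)\}\,dx=\phi(0)m_F/4.
\]
If $m_F\ne0$, there is thus $L_1$ such that $|I(L)|\gtrsim\log(e+L)$ for $L\ge L_1$.

If $m_F\ne0$ and $\alpha/k\ge L_1$, choose $\ell=1/k$. In all other cases $b(\alpha,k)\lesssim\sqrt k\,\alpha^{-2}$, and we choose $\ell=L_0/\alpha\le1/k$. With either choice, the first term of \eqref{eq:limit} dominates the second for $\alpha\ge\alpha_0$, and the limit of \eqref{eq:grad} has absolute value $\gtrsim b(\alpha,k)$. Take $\eta$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Write $h=\beta_\alpha-\beta^*$.

(a) Since $C_\alpha(\beta_\alpha)\ge C_\alpha(\beta^*)$, (A3) gives
\[
M^{-1}\|h\|_2^2\le G(h)\le R_\alpha(\beta^*)-R_\alpha(\beta_\alpha).
\]
Apply Lemma \ref{lem:incr}.

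(b) Take the model of Lemma \ref{lem:grad} with $k=(d-1)\wedge\lfloor\alpha\rfloor$, so that $b(\alpha,k)\asymp b(\alpha,d)$. For $k\le\alpha$,
\begin{equation}\label{eq:brho}
b(\alpha,k)\le\frac k\alpha\log\Big(\frac{e\alpha}k\Big)\,\rho\le\rho=\frac1{\alpha\sqrt k}.
\end{equation}
So there is nothing to prove if $\|h\|_2\ge\rho$. We may assume $\alpha_0\ge1/r$, so that $\rho\le r$. If $\|h\|_2<\rho$, then $\beta_\alpha$ is an interior point of $\cB$ and $\nabla C_\alpha(\beta_\alpha)=0$. The Hessian bound of Lemma \ref{lem:regular} then gives $b(\alpha,k)\lesssim\|\nabla C_\alpha(\beta^*)\|_2\lesssim\|h\|_2$.

(c) Take $k=(s-1)\wedge\lfloor\epsilon\alpha\rfloor$ for a small constant $\epsilon$, and assume $\alpha_0\ge1/\epsilon$. The proof of (b) gives $\|h\|_2\gtrsim b(\alpha,k)\asymp b(\alpha,s)$. By Lemma \ref{lem:regular}, $C_\alpha$ is strictly concave within distance $c_1\rho$ of $\beta^*$, for a constant $c_1>0$ independent of $\epsilon$. By (a), every maximizer satisfies
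\[
\|h\|_2\lesssim\alpha^{-3/2}=\sqrt{k/\alpha}\,\rho\le\sqrt\epsilon\,\rho.
\]
For small $\epsilon$, all maximizers thus lie in the region of strict concavity, so $\beta_\alpha$ is unique. The function $C_\alpha$ is unchanged by reversing the sign of any coordinate $\beta_j$ with $j>k+1$. These coordinates of $\beta_\alpha$ must therefore vanish, and $\|\beta_\alpha\|_0\le k+1\le s$.
\end{proof}

The remaining lower bounds use simpler models. For $\theta\in\R^{d-1}$, let $P_\theta$ have $X=(T,Z)$ with $T\sim\phi$ independent of $Z$, together with $\beta^*=(1,\theta)$ and $Q=\tanh$.

\begin{lemma}\label{lem:prod}
If $\|\theta\|_2\le1/20$, then $P_\theta$ is regular, and $\|\nabla R_\alpha\|_2\lesssim\alpha^{-2}$ everywhere. For $\alpha\ge\alpha_0$, the maximizer $\beta_\alpha$ is unique, and its support is contained in that of $\beta^*$.
\end{lemma}

\begin{proof}
Each $f_\beta$ is a mixture of translates of $\phi$, which gives (A2). For (A3), put $S=T+\theta^TZ$. By \eqref{eq:G},
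\[
G(h)=2E\big[\{Q(S)-Q(S')\}\,\ind(0<S-S'<-N_h)\big].
\]
Given $(Z,Z')$, the density of $S-S'$ is at most $1$. Since $Q'\le1$, we get $G(h)\le\|h\|_2^2$. By Chebyshev's inequality, the event $\{|\theta^TZ|\vee|\theta^TZ'|\le1/4\}$ has probability at least $31/32$. On it, the conditional density of $(S,S')$ is at least $1/4$ on $[-1/4,1/4]^2$. Also $Q'\ge1/2$ on $[-1/4,1/4]$. Intersecting this event with the one in \eqref{eq:PZ} gives $G(h)\gtrsim\|h\|_2^2$ for $\|h\|_2\le1$.

Let $\Phi$ be the distribution function of $T$. Put $\kappa_\alpha(v)=\ind(v>0)-F(\alpha v)$ and $T_\beta=T+\beta_{-1}^T(Z-Z')$. Exchanging copies and integrating out $T'$ gives
\[
C(\beta)=E[D\{2\Phi(T_\beta)-1\}],\qquad R_\alpha(\beta)=2E[D\,(\kappa_\alpha*\phi)(T_\beta)].
\]
So $C$ is smooth with $\|\nabla^3C\|\lesssim1$, and the model is regular. Since $\kappa_\alpha$ is odd almost everywhere and $\int|v\kappa_\alpha(v)|\,dv\lesssim\alpha^{-2}$, the first two derivatives of $\kappa_\alpha*\phi$ are $O(\alpha^{-2})$. The same then holds for $R_\alpha$. For large $\alpha$, $C_\alpha$ is thus strictly concave on a ball of constant radius around $\beta^*$. This ball contains all maximizers, by Theorem \ref{thm:approx}(a). Uniqueness follows, and symmetry in the inactive coordinates gives the claim about the support.
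\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:radius}]
Let $d-1=\alpha^2$ and $r=1/(2\alpha)$. Modify $P_0$ by taking $X=(T,Z+T\mathbf 1_{d-1})$. The index at $\beta^*+h\in\cB$ is $(1+\vartheta)T+h^TZ$, where $\vartheta=h^T\mathbf 1_{d-1}$ and $|\vartheta|\le\alpha\|h\|_2\le1/2$. So (A1)--(A5) follow from the same properties of $P_0$ on the unit ball, by rescaling the index.

By the proof of Lemma \ref{lem:pair},
\[
\Psi(x):=E[(D-D')\ind(0<T-T'<x)]=ax^2/2+O(x^3),\qquad a=\int\phi^2\,dQ>0.
\]
Let $\xi$ be an independent standard logistic variable, whose variance is $\pi^2/3$. Since $\xi/\alpha+N_h$ is symmetric,
\[
C(\beta^*)-C_\alpha(\beta^*+h)=E\,\Psi\Big(\frac{|\xi/\alpha+N_h|}{1+\vartheta}\Big)=\frac a{6\alpha^2}\cdot\frac{\pi^2+2\alpha^2\|h\|_2^2}{(1+\vartheta)^2}+O(\alpha^{-3}),
\]
uniformly on $\cB$. The last fraction exceeds $6$ when $\|h\|_2\le1/(4\alpha)$, and it is below $5$ at $h=\mathbf 1_{d-1}/(2\alpha^2)$. For large $\alpha$, no maximizer therefore lies within $1/(4\alpha)$ of $\beta^*$.
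\end{proof}

\subsection{Proofs of Section \ref{sec:stoch}}

We use symmetrization, Sauer's lemma, the maximal inequality for finitely many sub-Gaussian variables, and the Sudakov--Fernique inequality; see \citet{Vershynin}. The last one says that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.

\begin{proof}[Proof of Lemma \ref{lem:stoch}]
Let $m=\lfloor n/2\rfloor$, and let $\cH_t$ be the set over which the supremum is taken. The kernel of $\hat C_\alpha$ is symmetric. So $\hat C_\alpha$ is the average, over permutations of the data, of two-sample averages $P_m\otimes P_m'$ built from the first $m$ and the next $m$ observations. Write
\[
P_m\otimes P_m'-P\otimes P=(P_m-P)\otimes P_m'+P\otimes(P_m'-P).
\]
By Jensen's inequality and symmetry, the expected supremum for the second term is at most that for the first. Symmetrizing the first term gives
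\begin{equation}\label{eq:symm}
E\sup_{\cH_t}|\mathbb Z(\beta)|\lesssim E\sup_{\cH_t}\Big|\frac1m\sum_{i\le m}\xi_i\{U_i(\beta)-U_i(\beta^*)\}\Big|,
\end{equation}
where the $\xi_i$ are independent standard normal variables and
\[
U_i(\beta)=\frac1m\sum_{m<j\le2m}(w_i-w_j)F(\alpha(X_i-X_j)^T\beta).
\]

\emph{Step 1: a uniform bound on kernel sums.} Let $\cH'=\{\beta\in\cB:\|\beta\|_0\le2s\}$ and
\[
\Xi_\alpha=\sup_{\beta\in\cH',\,x\in\R}\ \frac\alpha m\sum_{j\le2m}F'(\alpha(x-X_j^T\beta)).
\]
Let $\zeta$ be the largest fraction of $X_1,\dots,X_{2m}$ in a slab $\{z:x<z^T\beta\le x+1/\alpha\}$ with $\beta\in\cH'$. Since $0\le F'(y)\le e^{-|y|}$, we have $\Xi_\alpha\lesssim\alpha\zeta$. Each slab has probability at most $\sqrt M/\alpha$. Apply Sauer's lemma on each support. As $s\le n\le d$, the logarithm of the number of subsets of the sample cut out by these slabs is $\lesssim s\log(ed/s)$. Symmetrization and the maximal inequality give $E\zeta\lesssim\alpha^{-1}+\delta\sqrt{E\zeta}$. Hence
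\begin{equation}\label{eq:Xi}
E\,\Xi_\alpha\lesssim1+\alpha\delta^2.
\end{equation}

\emph{Step 2: the case $\alpha\le\delta^{-2}$.} Let $\mathbf X$ be the matrix with rows $X_1^T,\dots,X_{2m}^T$. At $\beta\in\cH'$, the derivative of $U_i$ in the direction $h$ is $\sum_jc_{ij}(X_i^Th-X_j^Th)$, where
\[
c_{ij}=\frac\alpha m(w_i-w_j)F'(\alpha(X_i-X_j)^T\beta).
\]
All row and column sums of $(|c_{ij}|)$ are at most $2M\Xi_\alpha$, and hence so is the operator norm of $(c_{ij})$. A segment between two points of $\cH$ lies in $\cH'$. Therefore
\[
\|U(\beta)-U(\beta')\|_2\le4M\Xi_\alpha\|\mathbf X(\beta-\beta')\|_2,\qquad\beta,\beta'\in\cH.
\]
Condition on the data. The Gaussian process in \eqref{eq:symm} vanishes at $\beta^*$, so removing the absolute value costs a factor $2$. Let $\xi\sim N(0,I_{2m})$, $y=\mathbf X^T\xi$ and $s'=2s\wedge d$. By the Sudakov--Fernique inequality, the conditional expectation on the right of \eqref{eq:symm} is
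\[
\lesssim\frac{\Xi_\alpha}m\,E_\xi\sup_{\|h\|_0\le s',\,\|h\|_2\le t}h^Ty=\frac{\Xi_\alpha t}m\,E_\xi\sqrt\Sigma,
\]
where $\Sigma$ is the sum of the $s'$ largest values of $y_j^2$. By (A5), each $y_j$ is centered normal with variance at most $\sigma^2=2mM^2$. By convexity,
\[
\exp\Big(\frac{E_\xi\Sigma}{4\sigma^2s'}\Big)\le\frac1{s'}\sum_{j\le d}E_\xi\exp\Big(\frac{y_j^2}{4\sigma^2}\Big)\le\frac{\sqrt2\,d}{s'}.
\]
So the conditional expectation is $\lesssim\Xi_\alpha t\delta$, and \eqref{eq:Xi} gives the bound $t\delta$.

\emph{Step 3: the case $\alpha>\alpha_1:=\delta^{-2}$.} For the sigmoid,
\[
|F(\alpha y)-F(\alpha_1y)|\le F(-\alpha_1|y|)\le2F'(\alpha_1y).
\]
Replacing $\alpha$ by $\alpha_1$ thus changes each $U_i(\beta)$ by at most $4M\Xi_{\alpha_1}/\alpha_1$. By \eqref{eq:Xi}, the right side of \eqref{eq:symm} changes by $O(\delta^2)$. Now apply Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overall}]
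Put $b=b(\alpha,s)$, $\Lambda_0=b+\lambda\sqrt s$, and
\[
\Pi(h)=C_\alpha(\beta^*+h)-C_\alpha(\beta^*)-\lambda(\|\beta^*+h\|_1-\|\beta^*\|_1).
\]
The vector $\hat h=\hat\beta-\beta^*$ maximizes $\Pi(h)+\mathbb Z(\beta^*+h)$ subject to $\beta^*+h\in\cH$. For such $h$, we have $\|h\|_0\le2s$ and $\|\beta^*\|_1-\|\beta^*+h\|_1\le\sqrt s\|h\|_2$. So (A3) and Lemma \ref{lem:incr} give, for a constant $K_1$,
\begin{equation}\label{eq:Pi}
\Pi(h)\le-M^{-1}\|h\|_2^2+K_1\Lambda_0\|h\|_2.
\end{equation}

(a) We may assume $x\ge1\vee2MK_1$. Put $t_j=2^jx\Lambda$. If $t_j<\|\hat h\|_2\le t_{j+1}$, then comparison with $h=0$ and \eqref{eq:Pi} give $\mathbb Z(\hat\beta)\ge t_j^2/(2M)$. By Markov's inequality and Lemma \ref{lem:stoch},
\[
P(\Err>x\Lambda)\lesssim\sum_{j\ge0}\frac{t_j\delta+\delta^2}{t_j^2}\lesssim\frac1x.
\]

(c) This is the usual Fano argument. The sparse Varshamov--Gilbert lemma \citep[Lemma 4.10]{Massart} provides a set of unit vectors in $\R^{d-1}$, each with at most $s-1$ nonzero entries, with pairwise distances $\gtrsim1$ and log-cardinality $\gtrsim s\log(ed/s)$. Multiply it by $\epsilon\delta$, for a small constant $\epsilon\le r/20$, and call the result $\Theta$. By Lemma \ref{lem:prod}, the models $P_\theta$, $\theta\in\Theta$, are regular, and their $\beta^*$ and $\beta_\alpha$ are $s$-sparse.

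In these models $P(Y=1|X,A)\in[1/4,3/4]$ and $Q$ is $1$-Lipschitz. Hence
\[
\mathrm{KL}(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\lesssim n\|\theta-\theta'\|_2^2\lesssim\epsilon^2s\log(ed/s).
\]
Since $s\log(ed/s)\ge\log n_0$, Fano's inequality proves (c) for small $\epsilon$ and large $n_0$.

(b) We first show that $P_\theta(\Err\ge c\delta)\ge1/2$ for some $\theta\in\Theta$. This needs an argument, because $\cH$ depends on $\beta^*$. Let $\tilde\beta$ be a measurable maximizer of the objective in \eqref{eq:smcal} over
\[
\cH_0=\{\beta:\beta_1=1,\ \|\beta\|_0\le s,\ \|\beta_{-1}\|_2\le r/2\}.
\]
This is a genuine estimator, and $\cH_0\subset\cH$ for every $\theta\in\Theta$. If $\Err\le r/4$, then all maximizers over $\cH$ lie in $\cH_0$, so $\tilde\beta$ is one of them. The claim now follows from the proof of (c), with $c\le r/4$.

It remains to treat the case $\delta\le\epsilon_0\Lambda_0$, for a small constant $\epsilon_0$. Below we find an admissible model and a point $\beta^*+h_0\in\cH$ such that
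\begin{equation}\label{eq:gain}
\|h_0\|_2\le\Lambda_0,\qquad\Pi(h_0)\ge c_2\Lambda_0^2,
\end{equation}
where $c_2>0$ does not depend on $\epsilon_0$. This suffices, for the following reason. For small $\epsilon_0$, Lemma \ref{lem:stoch} shows that with probability at least $1/2$, $|\mathbb Z|\le c_2\Lambda_0^2/4$ at all points of $\cH$ within $\Lambda_0$ of $\beta^*$. On that event, either $\|\hat h\|_2>\Lambda_0$ or $\Pi(\hat h)\ge c_2\Lambda_0^2/2$. In both cases \eqref{eq:Pi} gives $\|\hat h\|_2\gtrsim\Lambda_0\gtrsim\Lambda$.

Suppose first that $\lambda\sqrt s\le\epsilon_1b$, for a small constant $\epsilon_1$. Take the model from the proof of Theorem \ref{thm:approx}(c). Let $h_0=\pm t\mathbf 1_k/\sqrt k$, with the sign of the derivative in Lemma \ref{lem:grad}. For $t\le\rho$, Lemmas \ref{lem:regular} and \ref{lem:grad} give
\[
\Pi(h_0)\ge(c_3b-\lambda\sqrt s)\,t-K_2t^2
\]
for constants $c_3,K_2>0$. Choose $\epsilon_1=c_3/2$, and let $t$ be a small multiple of $b$, which \eqref{eq:brho} permits. Then \eqref{eq:gain} holds.

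Suppose next that $\lambda\sqrt s>\epsilon_1b$. Take $P_\theta$ with $\theta=t\mathbf 1_{s-1}/\sqrt{s-1}$, and $h_0=-\theta$. For $t\le r/20$, Lemma \ref{lem:prod} gives
\[
\Pi(h_0)\ge(\lambda\sqrt{s/2}-K_3\alpha^{-2})\,t-Mt^2
\]
for a constant $K_3$. By \eqref{eq:b}, $\alpha^2b\ge\min\{\sqrt\alpha,\log(e\alpha)\}$. So $K_3\alpha^{-2}\le\lambda\sqrt s/2$ once $\alpha_0$ is large. Let $t$ be a small multiple of $\lambda\sqrt s$, which is permitted because $\lambda\sqrt s\le1$. Then \eqref{eq:gain} holds again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) We have $\delta=\sqrt{s/\bar n}$, and substitution in \eqref{eq:b} gives $b(\alpha_*,s)\asymp\delta$. The function $\alpha\mapsto\alpha\,b(\alpha,s)$ is nonincreasing. Hence $b(\alpha,s)\lesssim\delta$ if and only if $\alpha\gtrsim\alpha_*$. Apply Theorem \ref{thm:overall}.

(b) Here $s^2\le n\le d$ eventually, so $\bar n\asymp n/\log d$, and
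\[
\delta\lesssim\lambda\sqrt s\asymp\bar n^{-1/4}\asymp1/(\alpha\sqrt s).
\]
If $s\le\alpha$, then both $b(\alpha,s)$ and $\alpha^{-3/2}$ are at most $1/(\alpha\sqrt s)$, by \eqref{eq:brho}. If $s\ge\alpha$, then $b(\alpha,s)=\alpha^{-3/2}$. In both cases $\Lambda\asymp\bar n^{-1/4}+\alpha^{-3/2}$, which is the stated rate.
\end{proof}

\end{document}
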